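# The Worst-Case Strength of Valid Inequalities for Fixed-Charge Sets with Nested Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fixed-charge set with nested flow constraints studied by Glover and Sherali, assuming that no individual capacity exceeds the right-hand side of a constraint in which its flow appears. We ask how far the flows of a fractional solution must be scaled down, with the set-up variables unchanged, to reach the convex hull. If the solution satisfies the $(\ell,S)$ inequalities of lot-sizing, the factor $3/4$ always suffices, and it is best possible already for two activities. For the plain linear relaxation, the worst-case factor against cuts with 0-1 flow coefficients and at most $d$ binary variables is exactly $1-(d/(d+1))^{d+1}$. Against all valid inequalities, we show that it lies between $0.6231$ and $1-1/e\approx0.6321$.

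**Keywords:** fixed-charge problems, capacitated lot-sizing, $(\ell,S)$ inequalities, convex hull, worst-case analysis

Many families of valid inequalities are known for capacitated fixed-charge models. Among them are flow covers (Padberg, Van Roy, and Wolsey, 1985), capacitated lot-sizing inequalities (Pochet, 1988), submodular inequalities (Wolsey, 1989), and bottleneck covers (Atamtürk and Muñoz, 2004). It is natural to ask how much all valid inequalities together can accomplish. We address this question for the set of Glover and Sherali (2005), namely the set $X_n$ of points $(x,y)$ satisfying

$$0\le x_j\le\alpha_jy_j,\quad \forall j=1,\dots,n, \tag{1a}$$
$$\sum_{j=1}^k x_j\le\beta_k,\quad \forall k=1,\dots,n, \tag{1b}$$
$$y\ \text{binary}. \tag{1c}$$

Throughout, we assume that

$$0<\alpha_j\le\beta_j,\ \ \forall j,\qquad\text{and}\qquad \beta_1\le\cdots\le\beta_n. \tag{2}$$

This follows from the coefficient reductions made by Glover and Sherali, whose set has $\beta_1=\alpha_1$. With the periods numbered backwards, $X_n$ is the single item capacitated lot-sizing set with a free initial inventory. Observe that a point of $\mathrm{conv}(X_n)$ remains in $\mathrm{conv}(X_n)$ if flows are lowered toward zero or set-up variables are raised toward one. We refer to this property as *monotonicity*.

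Let $P_n$ be the linear relaxation of (1), and let $Q_n$ consist of the points of $P_n$ that satisfy the valid inequalities

$$\sum_{j\le\ell}x_j+\sum_{j\in S}x_j\le\beta_\ell+\sum_{j\in S}(\beta_j-\beta_\ell)y_j,\quad \forall \ell=1,\dots,n,\ \ S\subseteq\{\ell+1,\dots,n\}. \tag{3}$$

These are the $(\ell,S)$ inequalities with which Barany, Van Roy, and Wolsey (1984) described the uncapacitated lot-sizing polytope. They make no use of the capacities $\alpha_j$.

Glover and Sherali show that one additional inequality gives $\mathrm{conv}(X_2)$, but that its inductive extension fails to give $\mathrm{conv}(X_3)$. This leads them to cuts of depth one, two, and higher, of which the first are the case $S=\{\ell+1\}$ of (3). All their cuts have the form

$$\sum_{j\in S}x_j\le\pi_0+\sum_{j=1}^n\pi_jy_j. \tag{4}$$

We call any valid inequality (4) a *unit cut of depth $d$* if at most $d$ of $\pi_1,\dots,\pi_n$ are nonzero.

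Do the inequalities that appear as $n$ grows become stronger, or merely more numerous? In the spirit of Goemans (1995), we measure strength by a scaling factor. Given a relaxation, we seek the largest $\lambda$ such that $(\lambda x,y)\in\mathrm{conv}(X_n)$ for all its points $(x,y)$. Equivalently, every valid inequality $cx\le\pi_0+\pi y$ should hold on the relaxation once $c$ is replaced by $\lambda c$.

The closest earlier result concerns a single row. The assignment relaxation for budgeted allocation has integrality ratio $3/4$ (Srinivasan, 2008; Chakrabarty and Goel, 2010). In the form given in Lemma 1 of Kalaitzis et al. (2014), the rounding preserves the means of the binary variables and retains three quarters of the total flow through each budget constraint. For lot-sizing, Levi, Lodi, and Sviridenko (2008), Carnes and Shmoys (2015), and Li (2017) bound the cost of meeting all demand, using covering inequalities that depend on the capacities. Approximate formulations in additional variables are given for single-row sets by Bienstock and McClosky (2012) and by Grobben, Moura, and Yaman (2025). We know of no earlier determination of the scaling factor under nested constraints.

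Section 1 develops a rounding procedure for systems of intervals. In Section 2 we use it to prove our main result: the worst-case factor for $Q_n$ is exactly $3/4$. Thus, once (3) is imposed, no inequality in any dimension is stronger by this measure than the worst case of the Glover–Sherali inequality for $n=2$. Section 3 determines the exact strength of unit cuts of depth $d$ relative to $P_n$. Section 4 shows that the factor $0.6231$ suffices for $P_n$ against all valid inequalities. For this last case we do not obtain the exact constant.

We write $z(A)=\sum_{j\in A}z_j$, and $\mathbb E[Z;W]$ for the expectation of $Z$ times the indicator of the event $W$.

## 1. A rounding procedure for systems of intervals

Consider a segment $[p,q]$ and a finite family of nonempty open intervals $I_j=(u_j,w_j)\subseteq[p,q]$, $j\in J$, of lengths $a_j$. Call $y\in[0,1]^J$ *admissible* if

$$\sum_{j\in J}y_j\,|I_j\cap(p,\theta)|\le\theta-p,\quad\forall\theta\in[p,q]. \tag{5}$$

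A *plan* is a pair $(\xi,\eta)$, with $\eta$ binary, such that

$$0\le\xi_j\le a_j\eta_j,\ \ \forall j,\qquad \sum_{j:\,w_j\le\theta}\xi_j\le\theta-p,\ \ \forall\theta\in[p,q]. \tag{6}$$

A *rounding* of $y$ is a random plan, with finitely many outcomes, such that $\mathbb E\eta_j=y_j$ and $\mathbb E\xi_j=\frac34a_jy_j$ for all $j$. We begin with the case in which the fractional intervals never collide.

**Proposition 1.** Let $y$ be admissible, and let $F=\{j:0<y_j<1\}$. Let $\eta$ be a random binary vector with mean $y$ such that, in every outcome, the intervals $I_j$ with $j\in F$ and $\eta_j=1$ are pairwise disjoint. Then $\eta$ can be completed to a rounding $(\xi,\eta)$ of $y$.

**Proof.** Say that a point $\tau$ is *covered* if it lies in some $I_j$ with $j\in F$ and $\eta_j=1$. By disjointness, it is uncovered with probability

$$g(\tau)=1-\sum_{j\in F:\ \tau\in I_j}y_j.$$

Let $K=\{j:y_j=1\}$. From (5),

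$$\sum_{j\in K:\ w_j\le\theta}a_j\le\int_p^\theta g,\quad\forall\theta\in[p,q].$$

Hence, starting at $p$ and taking $K$ in order of nondecreasing $w_j$, we can mark off consecutive segments $E_j\subseteq[p,w_j]$ with $\int_{E_j}g=a_j$.

Put $\varphi=g$ at uncovered points and $\varphi=\min\{g,\frac14\}$ at covered points, and define

$$\xi_j=\tfrac34a_j\eta_j\ \ \text{for } j\notin K,\qquad \xi_j=\int_{E_j}\varphi\ \ \text{for } j\in K.$$

Clearly $0\le\xi_j\le a_j\eta_j$. Regard $\xi_j$ as spread over $I_j$ with density $\frac34\eta_j$ in the first case, and over $E_j$ with density $\varphi$ in the second. The total density is at most one almost everywhere, and flow $j$ lies to the left of $w_j$. This gives (6).

Finally, $\mathbb E\varphi=g$ where $g\le\frac14$, and elsewhere

$$\mathbb E\varphi=g^2+\tfrac14(1-g)=\tfrac34g+\left(g-\tfrac12\right)^2.$$

Therefore $\mathbb E\xi_j\ge\frac34a_j$ for $j\in K$, and scaling these flows down gives equality. □

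The general case reduces to Proposition 1 by splitting the segment at tight constraints. To be able to rejoin the pieces, we carry a generalized upper bound at each end.

**Proposition 2.** Let $A\subseteq\{j:u_j=p\}$ and $B\subseteq\{j:w_j=q\}$. Every admissible $y$ with $y(A)\le1$ and $y(B)\le1$ has a rounding in which $\eta(A)\le1$ and $\eta(B)\le1$ in every outcome.

**Proof.** We use induction on the number of distinct interval endpoints in $(p,q)$. When there are none, only Case (ii) below can occur. Let

$$R=\{y\in[0,1]^J:\ y(A)\le1,\ y(B)\le1\}.$$

The left-hand side of (5) is piecewise linear in $\theta$. So the vectors in question form a polytope, obtained from $R$ by imposing (5) at the interior endpoints and at $q$. Since roundings can be mixed, we may assume that $y$ is a vertex of this polytope.

*Case (i): (5) is tight at an interior endpoint $\theta$.*

Let $C=\{j:\theta\in I_j\}$. Applying (5) slightly to the right of $\theta$ gives $y(C)\le1$. Form a left system on $[p,\theta]$ from the nonempty intervals $I_j\cap(p,\theta)$, with end sets $A$ and $C$. Likewise, form a right system on $[\theta,q]$, with end sets $C$ and $B$. The restriction of $y$ is admissible in both; for the right system, subtract the equality at $\theta$ from (5). Both systems have fewer interior endpoints, and hence have roundings $(\xi',\eta')$ and $(\xi'',\eta'')$ of the required kind.

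The indices common to the two systems are exactly those of $C$. In either rounding, $j\in C$ is the only selected member of $C$ with probability $y_j$, and no member is selected with probability $1-y(C)$. We can therefore couple the roundings so that $\eta'$ and $\eta''$ agree on $C$.

Let $\eta$ be the combined vector, and let $\xi=\xi'+\xi''$, with missing components taken as zero. The means, the bounds $\xi_j\le a_j\eta_j$, and the conditions on $A$ and $B$ are immediate. For $\tau<\theta$, the sum constraint (6) at $\tau$ is that of the left system. For $\tau\ge\theta$,

$$\sum_{j:\,w_j\le\tau}\xi_j\le\sum_j\xi'_j+\sum_{j:\,w_j\le\tau}\xi''_j\le(\theta-p)+(\tau-\theta)=\tau-p.$$

*Case (ii): (5) is tight at no interior endpoint.*

Then $y$ is a vertex of the intersection of $R$ with the single half-space $\sum_ja_jy_j\le q-p$. The vertices of $R$ are binary, because a 0-1 matrix with two rows is totally unimodular. If $y$ is binary, Proposition 1 applies at once. Otherwise, $y=\mu\eta^1+(1-\mu)\eta^2$ for adjacent vertices $\eta^1,\eta^2$ of $R$ and $0<\mu<1$. Choose $\eta^1$ with probability $\mu$ and $\eta^2$ otherwise. It remains to verify the disjointness hypothesis of Proposition 1.

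Here $F=\{j:\eta^1_j\ne\eta^2_j\}$. Join two members of $F$ if both lie in $A$ or both lie in $B$. This graph is connected. If it were not, exchanging $\eta^1$ and $\eta^2$ on one component would give two other vertices of $R$ with the same midpoint, contradicting adjacency.

Suppose that $\eta^1$, say, selects two members $i,j$ of $F$. Connectedness gives $F\subseteq A\cup B$, so we may take $i\in A\setminus B$ and $j\in B\setminus A$. A path from $i$ to $j$ passes through some $k\in F\cap A\cap B$. This index is selected by $\eta^2$, and $a_k=q-p$. Consequently,

$$\mu(a_i+a_j)+(1-\mu)(q-p)\le q-p,$$

so that $a_i+a_j\le q-p$. Since $I_i$ starts at $p$ and $I_j$ ends at $q$, they are disjoint. □

**Remark 1.** The adjacency argument in Case (ii), and the gluing along a set from which at most one member is selected, are those used by Chvátal (1975) for stable set polytopes. Splitting at tight constraints recalls the regeneration intervals of Florian and Klein (1971). Here, however, an activity may straddle the splitting point, and it is the tightness of (5) that forces the straddling activities to have total weight at most one.

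## 2. Distance from the $(\ell,S)$ relaxation to the convex hull

**Proposition 3.** Under (2), every $(x,y)\in Q_n$ satisfies

$$\left(\tfrac34x,\ y\right)\in\mathrm{conv}(X_n).$$

For each $n\ge2$, there are data for which no larger factor is valid.

**Proof.** Let $J=\{j:x_j>0\}$. For $j\in J$, put $a_j=x_j/y_j\le\alpha_j$ and $I_j=(\beta_j-a_j,\beta_j)$. By (2), these intervals lie in $[0,\beta_n]$. At $\theta=\beta_\ell$, condition (5) reads

$$\sum_{j\le\ell}x_j+\sum_{j>\ell}\max\{0,\ x_j-(\beta_j-\beta_\ell)y_j\}\le\beta_\ell,$$

which follows from (3). The condition is trivial at $\theta=0$, and its left-hand side is convex between consecutive points of $0,\beta_1,\dots,\beta_n$. Hence $y$ is admissible on $J$.

Apply Proposition 2 with $A=B=\emptyset$. Every plan, extended by zeros outside $J$, belongs to $X_n$. Taking the mean, and using monotonicity to restore $y_j$ for $j\notin J$, gives the inclusion. The last assertion follows from Example 1. □

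**Example 1.** Let $n=2$, $\alpha=(2,1)$, and $\beta_1=\beta_2=2$. The point $x=(1,1)$, $y=(\frac12,1)$ belongs to $Q_2$. The inequality with which Glover and Sherali describe $\mathrm{conv}(X_2)$ is here

$$x_1+x_2\le y_1+1,$$

and $(\lambda x,y)$ satisfies it only if $\lambda\le\frac34$. For $n>2$, append activities with $\alpha_j=1$, $\beta_j=2$, and $x_j=y_j=0$. This is the one-bidder part of the standard gap instance for budgeted allocation (see Kalaitzis et al., 2014).

Because Proposition 3 scales every flow by the same factor and leaves $y$ unchanged, it carries over to models containing several such sets.

**Corollary 1.** Consider maximizing $cx-fy$ over a product of sets (1), each satisfying (2), subject to linking constraints $Cx+Dy\le b$ with $C\ge0$. Assume that the problem is feasible. Let $z_Q(c,f)$ and $z_H(c,f)$ be the bounds obtained by replacing each set by its relaxation $Q_n$ and by its convex hull, respectively. Then

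$$z_Q\left(\tfrac34c,f\right)\le z_H(c,f)\le z_Q(c,f). \tag{7}$$

In particular, $z_H(c,0)\ge\frac34z_Q(c,0)$.

**Proof.** If $(x,y)$ is feasible for the first relaxation, then $(\frac34x,y)$ is feasible for the second, by Proposition 3 and $C\ge0$. The upper bound follows from the validity of (3). □

**Remark 2.** The case $f=0$ covers models in which set-ups consume a budget or machine time. There, all further cuts for the individual sets reduce the $(\ell,S)$ bound by at most one quarter. No such ratio holds for the cost of meeting all demand. For $\alpha=(1,1-\epsilon)$ and $\beta_1=\beta_2=1$, a total flow of one requires $y_1=1$, whereas $Q_2$ permits $y_1=\epsilon$.

## 3. Exact strength of the unit cuts of depth $d$

We now turn to $P_n$. The flows satisfying $0\le x\le\alpha$ and (1b) form a polymatroid, whose rank function is

$$O\mapsto\min_{0\le l\le n}\Big\{\beta_l+\sum_{j\in O,\ j>l}\alpha_j\Big\},\qquad\beta_0=0.$$

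By Edmonds (1970), its vertices are the *greedy solutions*, obtained by raising some of the variables from zero, one at a time, as far as possible. A linear function is maximized by treating the variables with positive coefficients in nonincreasing order of these coefficients.

Call $j$ *partial* in a greedy solution if $0<x_j<\alpha_j$. A partial variable is stopped by a constraint (1b) that becomes tight, and no variable in that constraint is raised afterwards. So if $j_1,j_2,\dots$ are partial variables in the order of their treatment, there are tight constraints with indices $l_1,l_2,\dots$ such that

$$j_1\le l_1<j_2\le l_2<\cdots. \tag{8}$$

**Proposition 4.** Assume (2), let $d\ge1$, and put $\sigma=(d/(d+1))^{d+1}$. If $(x,y)\in P_n$, then $((1-\sigma)x,y)$ satisfies every unit cut of depth $d$. The factor $1-\sigma$ is best possible, already for $n=d+1$.

**Proof.** Consider such a cut (4). If $\pi_j<0$, replace $y_j$ by one, and if $\pi_j>0$ with $j\notin S$, replace $y_j$ by zero. These changes preserve validity and can only strengthen the cut. Hence assume that $\pi_1,\dots,\pi_n$ are nonnegative and vanish outside $S$. With $\rho_j=1-\pi_j/\alpha_j$, we have on $P_n$ that

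$$(1-\sigma)x(S)-\pi y\le\sum_{j\in S}(\rho_j-\sigma)x_j.$$

Let $x^*$ be a greedy maximizer of the right-hand side. We must show that its value is at most $\pi_0$.

Let $j_1,\dots,j_m$ be the partial variables of $x^*$ with $\pi_j>0$, in greedy order, so that $m\le d$. Let $K$ index the other positive variables. Put

$$t_0=x^*(K),\qquad t_k=t_{k-1}+x^*_{j_k}.$$

By (2) and (8), $\alpha_{j_k}\le\beta_{l_k}\le t_k$. From here on, write $\alpha_k,\pi_k,\rho_k$ for $\alpha_{j_k},\pi_{j_k},\rho_{j_k}$, and set $\rho_0=1$ and $\rho_{m+1}=\sigma$. The sequence $\rho_k$ is nonincreasing.

For $T\subseteq\{1,\dots,m\}$, define

$$\phi(T)=\min_{0\le h\le m}\Big\{t_h+\sum_{k\in T,\ k>h}\alpha_k\Big\}.$$

Opening $K$ and the activities of $T$ permits a total flow of at least $\phi(T)$. Indeed, since $x^*$ is feasible, the term $l$ in the rank formula is at least the term $h=|\{k:j_k\le l\}|$ in $\phi(T)$. Now let

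$$V_k(\tau)=\max_{T\subseteq\{1,\dots,k\}}\big[\min\{\tau,\phi(T)\}-\pi(T)\big],\qquad M_k=V_k(t_k).$$

Then $0\le M_0\le\cdots\le M_m$, and the validity of (4) gives $M_m\le\pi_0+\pi(K)$. The value of $x^*$ is $\sum_{k=0}^m(\rho_k-\rho_{k+1})t_k-\pi(K)$. It therefore suffices to prove that

$$\sum_{k=0}^m(\rho_k-\rho_{k+1})t_k\le M_m. \tag{9}$$

We first show by induction that

$$V_k(\tau)\ge\rho_k(\tau-\Gamma_k)\ \ \text{for }0\le\tau\le t_k,\qquad\text{where }\ \Gamma_k=\sum_{i=1}^k(M_i-M_{i-1})\frac{1-\rho_i}{\rho_i}. \tag{10}$$

For $k=0$ we have $V_0(\tau)=\tau$. For $k\ge1$, the induction hypothesis and $V_{k-1}\ge0$ give $V_{k-1}(\tau)\ge\rho_k(\tau-\Gamma_k)$ on $[0,t_{k-1}]$, which settles this range. For larger $\tau$, note that $\phi(T\cup\{k\})=\min\{t_k,\phi(T)+\alpha_k\}$ whenever $T\subseteq\{1,\dots,k-1\}$.

- If $\tau\ge\alpha_k$, then $\tau-\alpha_k\in[0,t_{k-1}]$ and $V_k(\tau)\ge V_{k-1}(\tau-\alpha_k)+\rho_k\alpha_k$, which gives (10).
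- If $t_{k-1}<\tau<\alpha_k$, then $V_k(\tau)\ge M_{k-1}$. Since $\phi(\{k\})\ge\alpha_k$, we also have $V_k(\tau)\ge\tau-\pi_k$ and $M_k\ge\rho_k\alpha_k$. Weighting the two bounds on $V_k(\tau)$ by $1-\rho_k$ and $\rho_k$ yields
$$V_k(\tau)\ge\rho_k\tau-(1-\rho_k)(\rho_k\alpha_k-M_{k-1})\ge\rho_k(\tau-\Gamma_k).$$

Thus $t_k\le M_k/\rho_k+\Gamma_k$. Put $\delta_k=1-\rho_{k+1}/\rho_k$ and $M_{-1}=0$. Since $1-\rho_i\le\sum_{k<i}\delta_k$, we obtain

$$\sum_{k=0}^m(\rho_k-\rho_{k+1})t_k\le\sum_{i=0}^m(M_i-M_{i-1})\Big[\sum_{k\ge i}\delta_k+1-\rho_i\Big]\le M_m\sum_{k=0}^m\delta_k.$$

Set $\delta_k=0$ for $m<k\le d$. The $d+1$ numbers $1-\delta_k$ have product $\sigma$, so their sum is at least $d$ by the arithmetic-geometric mean inequality. Hence $\sum_k\delta_k\le1$, and (9) follows. Example 2 shows that the factor is best possible. □

**Example 2.** Let $n=d+1$, $r=d/(d+1)$, and $\alpha_j=\beta_j=r^{n-j}$. Take $x_j=\beta_j-\beta_{j-1}$ for all $j$, with $y_1=1$ and $y_j=1-r$ for $j\ge2$. This point belongs to $P_n$. Inequality (3) with $\ell=1$ and $S=\{2,\dots,n\}$ is a unit cut of depth $d$. Its left-hand side equals one, and its right-hand side equals $1-d(1-r)r^d=1-\sigma$.

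For $d=1,2,3$, the factors are $3/4$, $19/27$, and $175/256$, and they decrease to $1-1/e$. The same sequence arises, through the same use of the arithmetic-geometric mean inequality, in the analysis of maximum satisfiability by Goemans and Williamson (1994).

## 4. Distance from the linear relaxation to the convex hull

By Example 2, no factor above $1-1/e$ carries $P_n$ into $\mathrm{conv}(X_n)$ for all $n$ and all data. To approach this bound, we add the activities one at a time while controlling the distribution of the accumulated flow. Controlling such a distribution is a familiar device in online rounding (Alaei, 2014; Jiang, Ma, and Zhang, 2022).

Let $v\in(0.6138,0.6139)$ solve $2(1-v)\ln(1/v)=v^2$, and put $\lambda=1-v^2>0.6231$. Define $H(s)=0$ for $s\le v^2$, and

$$H(s)=\begin{cases}s-v^2, & v^2\le s\le v,\\ (1-v)^2s/(1-s), & v\le s\le1/(2-v),\\ 1-v^2s/(2s-1), & 1/(2-v)\le s\le1.\end{cases} \tag{11}$$

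Direct integration gives $\int_{v^2}^1H'(s)\,ds/s=1-v^2+2(1-v)\ln(1/v)=1$. So $H'(s)/s$ is the density of a random variable $Z\in[v^2,1]$, with $\mathbb E[Z;Z\le s]=H(s)$ and $\mathbb EZ=\lambda$. We need two properties of this distribution.

First, let $h(r)=(\lambda-r)/(1-r)$. If $0<a\le1$, $0<s<1$, and $r=(1-s)/a\le\lambda$, then

$$aH(s)\ge\min\{a,s\}\,h(r). \tag{12}$$

Since $h$ is decreasing, it suffices to consider $a\ge s$. In that case $sh(r)/a=\frac{s}{1-s}\,rh(r)$, with $1-s\le r\le(1-s)/s$. The concave function $rh(r)$ peaks at $r=1-v$. Its maximum on this range is therefore at $r=1-s$, $1-v$, or $(1-s)/s$, and these choices give the three lines of (11).

Second, for $0\le\ell<\theta\le1$,

$$\mathbb E\Big[\frac{Z-\ell}{\theta-\ell};\ \ell<Z\le\theta\Big]\ge\min\{\tfrac25,\,1-\theta\}\,\Pr(\ell<Z\le\theta). \tag{13}$$

The density is monotone on each of the three pieces. It takes the values $v^{-2}$, $v^{-1}$, $(2-v)^3$, $v^2$ at their endpoints, and the value $16v^2/3$ at $\frac34$. Hence it lies in $[\frac32,3]$ on $[v^2,\frac34]$, and in $[\frac13,3]$ on $[v^2,1]$.

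A density on $[0,1]$ whose values differ by a factor of at most $k$ has mean at least $b=1/(1+\sqrt k)$, because $(1-b)^2=kb^2$. Apply this on $[\max\{\ell,v^2\},\theta]$, with $k=2$ if $\theta\le\frac34$ and $k=9$ otherwise. This gives (13), which is trivial when $\theta\le v^2$.

Now let $G_t(\theta)=\mathbb E\min\{tZ,\theta\}$, a concave function of $\theta$. Call a random variable $L$ *$t$-balanced* if

$$0\le L\le t,\qquad\mathbb EL=\lambda t,\qquad\mathbb E\min\{L,\theta\}\le G_t(\theta),\ \ \forall\theta\ge0.$$

**Proposition 5.** Let $L$ be $t$-balanced, and let $t'=t+\alpha y$, where $0<y\le1$ and $0<\alpha\le t'$. After enlarging the probability space if necessary, there is a random $\xi\in[0,\alpha]$, vanishing outside an event of probability at most $y$, such that $L+\xi$ is $t'$-balanced.

**Proof.** Scale so that $t'=1$. If $t=0$, then $\alpha=y=1$ and we take $\xi=Z$. Assume that $t>0$, and let $\omega(s)=\min\{\alpha,1-s\}$ be the room available at load $s$.

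*Step 1: An auxiliary inequality.* Suppose that $0\le\ell<\theta\le u<1$, that $\theta\le\ell+\alpha$, and that $\varepsilon=1-u\le\lambda\alpha$. Suppose also that either $\theta=u$ or $u\le t$. We claim that

$$G_t(\ell)+(\theta-\ell)\left[\frac{G_t(u)-G_t(\ell)}{u-\ell}+\frac{y(\lambda\alpha-\varepsilon)}{\omega(\ell)-\varepsilon}\right]\le G_1(\theta). \tag{14}$$

Put $r=\varepsilon/\alpha$ and $h=h(r)$. From the definition of $G_t$,

$$G_1(s)-G_t(s)\ge(1-t)H(s)=\alpha yH(s). \tag{15}$$

The left-hand side of (14) is affine in $\theta$, the right-hand side is concave, and the inequality holds at $\theta=\ell$. So it suffices to check it at $\theta=\min\{u,\ell+\alpha\}$.

If $u\le\ell+\alpha$, then $(u-\ell)/(\omega(\ell)-\varepsilon)\le\min\{\alpha,u\}/(\alpha-\varepsilon)$, whichever value $\omega(\ell)$ takes. The left-hand side at $\theta=u$ is thus at most $G_t(u)+y\min\{\alpha,u\}h$, and (14) follows from (12) and (15).

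If $u>\ell+\alpha$, then our hypotheses force $u\le t$, so that $y\le r$. With $\theta=\ell+\alpha$ and $\kappa=\alpha/(u-\ell)$, the claim becomes

$$(1-\kappa)G_t(\ell)+\kappa G_t(u)+\alpha yh\le G_1(\theta). \tag{16}$$

If $H(\theta)\ge h$, this follows from concavity and (15). Otherwise, let $\bar s=1/(1+r)$. By (12) with $a=s=\bar s$, we have $H(\bar s)\ge h$, and hence $\theta<\bar s$. Also $u=1-r\alpha\ge1-r\theta>\bar s$, so $H(u)\ge h$.

Let $\Lambda$ be the tent function that is supported on $[\ell,u]$ and equals one at $\theta$. Then

$$G_1(\theta)-(1-\kappa)G_1(\ell)-\kappa G_1(u)=(1-\kappa)\alpha\,\mathbb E\Lambda(Z).$$

By (15) at $\ell$ and $u$, inequality (16) follows if $\mathbb E\Lambda(Z)\ge y(h-H(\ell))$. Since $y\le r$ and $h\le H(\bar s)$, it is enough that

$$\mathbb E\Lambda(Z)\ge\mathbb E[rZ;\ \ell<Z\le\bar s].$$

On $\theta<Z\le\bar s$, the bound $u\ge1-r\theta$ gives $\Lambda(Z)\ge(u-\bar s)/(u-\theta)\ge r\bar s\ge rZ$. On $\ell<Z\le\theta$, we have $rZ\le r\theta<\min\{\frac25,1-\theta\}$, and (13) applies. This proves (14).

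*Step 2: The increment.* Write $L$ as a nondecreasing function of a uniform variable $U$ on $[0,1]$. Let $W_p$ be the event $p\le U\le p+y$, and put $m(p)=\mathbb E[\omega(L);W_p]$. The function $m$ is continuous, and $m(1)=0$.

We claim that $m(0)\ge\lambda\alpha y$. Let $u\le t$ be the value of $L$ at $U=y$, and let $\varepsilon=1-u$. The claim is clear if $\varepsilon>\lambda\alpha$. Otherwise, (14) with $\ell=0$ and $\theta=\min\{\alpha,u\}$, together with $G_1(\theta)\le\theta$, gives

$$y\,\frac{\lambda\alpha-\varepsilon}{\alpha-\varepsilon}\le1-\frac{G_t(u)}u\le\frac{\mathbb E[u-L;W_0]}u.$$

By concavity, $\omega(L)\ge\varepsilon+(\alpha-\varepsilon)(u-L)/u$ on $W_0$, and the claim follows.

Choose $p$ with $m(p)=\lambda\alpha y$, and put $W=W_p$, $\xi=\omega(L)1_W$, and $L'=L+\xi$. Then $L'\le1$ and $\mathbb EL'=\lambda$.

*Step 3: Verification that $\mathbb E\min\{L',\theta\}\le G_1(\theta)$.*

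*Case (i): $p+y\ge1$.* The variable $L'-L/t$ has mean zero. It is nonpositive for $U<p$, and it is nonnegative for $U\ge p$ because $\omega(L)\ge1-t$. Hence its integral over any initial range of $U$ is nonpositive. The event $N=\{L/t\le\theta\}$ is such a range, so

$$\mathbb E\min\{L',\theta\}\le\mathbb E[L';N]+\theta(1-\Pr N)\le\mathbb E\min\{L/t,\theta\}\le G_1(\theta).$$

*Case (ii): $p+y<1$.* Let $L_1$ and $L_2$ be the values of $L$ at $U=p$ and $U=p+y$. The average of $\omega(L)$ on $W$ is $\lambda\alpha$, so $1-L_2\le\lambda\alpha$. The required inequality is immediate if $\theta\le L_1$ or $\theta\ge1$. Otherwise, put

$$\ell=\max\{L_1,\theta-\alpha\},\quad u=\max\{L_2,\theta\},\quad\varepsilon=1-u,\quad\kappa=\frac{\theta-\ell}{u-\ell},\quad\gamma=\frac{\theta-\ell}{\omega(\ell)-\varepsilon}.$$

The hypotheses of Step 1 hold. Moreover, in every outcome,

$$\min\{L',\theta\}-\gamma(\omega(L)-\varepsilon)1_W\le(1-\kappa)\min\{L,\ell\}+\kappa\min\{L,u\}. \tag{17}$$

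To verify (17), distinguish three possibilities.

- Outside $W$, both sides equal $\min\{L,\theta\}$.
- On $W$ with $\ell\le L\le u$, the left-hand side is at most $\theta-\gamma(\omega(L)-\varepsilon)$. This is convex in $L$, and it agrees with the affine right-hand side at $\ell$ and $u$.
- On $W$ with $L<\ell$, we have $\ell=\theta-\alpha$ and $\gamma(\omega(L)-\varepsilon)=\alpha$, so the left-hand side is at most $L$.

Taking expectations in (17) bounds $\mathbb E\min\{L',\theta\}$ by the left-hand side of (14), and hence by $G_1(\theta)$. □

**Proposition 6.** Under (2), every $(x,y)\in P_n$ satisfies $(\lambda x,y)\in\mathrm{conv}(X_n)$, where $\lambda=1-v^2>0.6231$.

**Proof.** By monotonicity and convexity, assume that $y_j=x_j/\alpha_j$ for all $j$ and that $x$ is a greedy solution. Lay segments of lengths $x_1,\dots,x_n$ end to end from zero, so that segment $j$ ends no later than $\beta_j$.

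Slide each partial segment $j_k$ to the right until it ends at $\beta_{j_k}$, moving the displaced material to the left. Since $\beta_{j_k}\le\beta_{l_k}$, (8) shows that this material belongs to variables with $x_j=\alpha_j$, whose segments may be cut in the process. Every piece of variable $j$ still ends no later than $\beta_j$.

Starting from $L=0$, apply Proposition 5 to the pieces $[t,t']$ from left to right. For a partial variable $j$, use the parameters $(\alpha_j,y_j)$, noting that $\alpha_j\le\beta_j=t'$, and let $\eta_j$ indicate the resulting event. For any other piece, use $(t'-t,1)$ and set $\eta_j=1$. Let $\xi_j$ be the sum of the increments belonging to $j$, and set $\xi_j=\eta_j=0$ if $x_j=0$.

Then $\xi_j\le\alpha_j\eta_j$. Furthermore, $\xi_1+\cdots+\xi_k$ is at most the load after the last piece of these variables, which is at most $\beta_k$. Thus $(\xi,\eta)\in X_n$, with $\mathbb E\xi=\lambda x$ and $\mathbb E\eta\le y$. The result follows by monotonicity. □

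The worst-case factor is therefore exactly $3/4$ for $Q_n$, while for $P_n$, taken over all $n$, it lies between $0.6231$ and $1-1/e$. So nesting lowers the factor below its single-row value of $3/4$, and the $(\ell,S)$ inequalities restore that value exactly. We have not determined whether $1-1/e$ is the true constant for $P_n$. By Proposition 4, any inequality showing otherwise must have at least two distinct nonzero flow coefficients. It would also be of interest to find the factor obtained when flow covers or bottleneck covers are added to $Q_n$.
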